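\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\cost}{\mathcal{R}}

\title{The Cost of a Positive Spectrum\\ for Nonstationary Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral models of nonstationary Gaussian processes guarantee a valid kernel by requiring a positive semi-definite spectral measure. This makes the kernel valid on the whole line, although it is used only at the sample locations. For stationary kernels on a regular grid or an interval, classical extension theorems show that nothing is lost. We determine what is lost for harmonizable kernels, as measured by the total variation of the spectral measure. On $n$ equispaced locations, positivity multiplies the smallest possible total variation by $\Theta(\log n)$ in the worst case. The worst factor is $\Theta(\sqrt{q}\log(2n/q))$ for grids broken into $q$ runs, and $\Theta(\sqrt{\log n})$ for generic locations. On an interval, the analogue of Krein's extension theorem is false. It becomes true under a logarithmic spectral moment, and no moment of smaller order suffices. The upper bounds for grids and intervals follow from an explicit kriging formula and from a logarithmic $L^1$ estimate for Christoffel--Darboux kernels that holds for every measure.
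\end{abstract}

\section{Introduction}\label{sec:intro}
A Gaussian process (GP) model needs a positive semi-definite (PSD) kernel. Fourier methods enforce this requirement in the frequency domain. For stationary kernels the spectral measure is taken to be nonnegative~\citep{rahimi}. For the larger harmonizable class it is a measure on pairs of frequencies, and it is taken to be PSD~\citep{loeve,shen}.

The regular Fourier features of \citet{jawaid} are built on this condition. Their method factorizes a PSD spectral matrix on a frequency grid, and their kernel-learning model searches over such factorizations. The kernel is then evaluated in a bounded window, typically at equispaced locations, possibly with held-out intervals. The total variation of the spectral measure, which we call its \emph{mass}, is the constant in the aliasing term of their error bound~\citep[Th.~2]{jawaid}.

A PSD spectrum gives more than the model needs, since it makes the kernel valid everywhere. Suppose that a kernel is valid where it is used, and that it has a Fourier representation of small mass there. \emph{Does it also have a PSD representation of comparable mass?} For stationary kernels on a regular grid or an interval the answer is yes, with no loss, by the theorems of Carath\'eodory--Toeplitz~\citep[see][]{grenander} and \citet{krein}. We know of no earlier treatment of the harmonizable case. The answer there is no, and we find the order of the loss (Table~\ref{tab:results}).

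This paper makes four contributions:
\begin{itemize}
\item We give a closed formula that makes an indefinite spectrum PSD without changing the kernel matrix or the frequency grid (Lemma~\ref{lem:kriging}). We bound its mass through an estimate for Christoffel--Darboux kernels of arbitrary measures (Lemma~\ref{lem:cd}).
\item We show that the formula has the optimal worst-case order on grids, for every number of locations and gaps (Theorem~\ref{thm:grid}).
\item We show that Krein's theorem fails for harmonizable kernels, and we find the sharp moment condition that restores it (Theorem~\ref{thm:interval}).
\item We determine the loss for generic locations, where the question becomes a PSD variant of Grothendieck's inequality (Theorem~\ref{thm:generic}).
\end{itemize}

\section{Background}\label{sec:background}
By a \emph{spectral measure} we mean any complex Borel measure $S$ on $\R^2$. Its mass is $\|S\|=|S|(\R^2)<\infty$. For bounded Borel functions $f,g$ and $e_x(\omega)=\exp(\ii\omega x)$, we write
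\begin{align}
S[f,g]=\iint_{\R^2} f(\omega)\,\overline{g(\omega')}\,S(\dd\omega,\dd\omega'),
\qquad k_S(x,x')=S[e_x,e_{x'}].
\end{align}
We call $S$ Hermitian if $S[f,g]=\overline{S[g,f]}$ for all $f,g$, and PSD if $S[f,f]\geq0$ for all $f$. The measure $S$ is PSD exactly when $k_S$ is a PSD kernel on $\R$, and these kernels are the harmonizable ones~\citep{loeve}. For PSD measures, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:null}
S[f,f]=0\quad\Longrightarrow\quad S[f,g]=0\ \text{ for all } g.
\end{align}
Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.

\begin{table}[!htbp]
\centering
\caption{Worst-case factor by which the PSD constraint increases the spectral mass. Each order has matching upper and lower bounds.}
\label{tab:results}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Locations & Factor & Result\\
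\midrule
$n$ rationally independent points & $\sqrt{\log n}$ & Theorem~\ref{thm:generic}\\
$n$ equispaced points & $\log n$ & Theorem~\ref{thm:grid}\\
At most $n$ grid points in at most $q$ runs, worst design & $\sqrt q\,\log(2n/q)$ & Theorem~\ref{thm:grid}\\
At most $n$ points, worst design & $\sqrt n$ & Theorems~\ref{thm:grid} and~\ref{thm:generic}\\
An interval & $\infty$ & Theorem~\ref{thm:interval}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Extension from Sample Locations}
We say that $S$ \emph{represents} a kernel $k$ on $X\subset\R$ if $k_S=k$ on $X\times X$. When $k$ is PSD on $X$, we may replace $S$ by its Hermitian part, which still represents $k$ and has no larger mass.

A \emph{design} is a finite nonempty set $X\subset\R$. For a PSD matrix $\bK$ indexed by $X$, define
\begin{align}
\|\bK\|_X=\inf\{\|S\| : S\text{ represents }\bK\},\qquad
\|\bK\|_X^+=\inf\{\|S\| : S\text{ is PSD and represents }\bK\}.
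\end{align}
Both are finite, because one can choose $|X|$ frequencies whose Fourier matrix on $X$ is invertible. The \emph{cost of positivity} is
\begin{align}
\cost(X)=\sup\bigl\{\|\bK\|_X^+/\|\bK\|_X : \bK\neq0\text{ is PSD}\bigr\}\ \geq 1.
\end{align}
It is invariant under affine changes of the input. A design is \emph{gridded with $q$ runs} if it lies in a grid $x_0+\Delta x\,\Z$ and consists of $q$ maximal blocks of consecutive grid points.

The obvious extension sets the kernel to zero at all other grid points. For $n$ equispaced points, this convolves the spectrum with a Dirichlet kernel in each variable and gives $\cost(X)\lesssim\log^2(2n)$.

\subsection{Related Work}
The extension problem for stationary kernels has a large literature. Krein's theorem has operator-valued versions~\citep{bakonyi}, and it fails for cubes in dimension two and higher~\citep{rudin63}. In those works the extension must be stationary, and its mass is fixed by the variance. In our setting a PSD extension always exists, and the issue is its mass.

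\citet{abreu} observed that a harmonizable process is dominated by the stationary process whose spectral measure is the marginal of $|S|$. Our construction starts from this domination. The difference between spectral measures and the more general spectral bimeasures is classical~\citep{rao}, but it concerns kernels given on the whole line. Feichtinger's problem~\citep{heil} and its finite version~\citep{bandeira} also compare two $\ell^1$-type norms on a PSD cone. There the coefficient matrix is already PSD, and one seeks a cheap decomposition into rank-one terms.

Logarithmic bounds for Lebesgue functions of orthogonal polynomials are classical when the weight and the polynomials are bounded~\citep{alexits}; see \citet{simon} for a survey of Christoffel--Darboux kernels. We need an averaged bound with no assumption on the measure, which we have not found in the literature. Its proof uses the singular-value argument of \citet{beckermann} for matrices of low displacement rank. We combine that argument with a decomposition in the spirit of the semi-separated pairs of \citet{varadarajan}.

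For generic locations, $\|\bK\|_X$ is controlled by Grothendieck's inequality~\citep[see][]{pisier}. The variant of that inequality in which the two sign vectors coincide loses a factor of order $\log n$~\citep{alon}. Our proof for the PSD variant uses standard Gaussian rounding and the usual argument for the projection constant of Euclidean space.

\section{Positive Spectral Extensions}\label{sec:method}
We extend the process by kriging under a dominating stationary prior, and we add a residual process that vanishes on the design. The residual is chosen so that the kriging operator occurs at most once in each term of the resulting kernel. This is what saves a logarithm.

\subsection{Extension by Kriging}
Let $w$ be a finite positive measure on $\R$, and let $P$ be the orthogonal projection of $L^2(w)$ onto the span of $\{e_x:x\in X\}$. Choose an orthonormal basis $\{\phi_j\}$ of this span, and put
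\begin{align}
P(\omega,\omega')=\sum_j\phi_j(\omega)\overline{\phi_j(\omega')},\qquad
D(\omega)=P(\omega,\omega),\qquad
\Lambda(X,w)=\iint|P(\omega,\omega')|\,w(\dd\omega)\,w(\dd\omega').
\end{align}
For equispaced $X$, this is the Christoffel--Darboux kernel of orthogonal polynomials on the circle. The next two lemmas are proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:kriging}
Let $S$ be a Hermitian spectral measure such that $k_S$ is PSD on a design $X$. Suppose that $w(A)\geq|S|(A\times\R)$ for all Borel sets $A$. Then
\begin{align}\label{eq:formula}
S^+[f,g]=S[Pf,g]+S[f,Pg]-S[f,g]+\inner{f-Pf}{g}_{L^2(w)}
\end{align}
defines a PSD spectral measure that represents $k_S$ on $X$, and $\|S^+\|\leq 2w(\R)+3\Lambda(X,w)$.
\end{lemma}

\begin{lemma}\label{lem:cd}
Let $X$ be a gridded design with $n$ points and $q$ runs. For every probability measure $w$,
\begin{align*}
\Lambda(X,w)\leq 24\sqrt q\,\Bigl(3+\int\log_2\bigl(1+D/q\bigr)\,\dd w\Bigr)
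\leq 24\sqrt q\,\bigl(3+\log_2(1+n/q)\bigr).
\end{align*}
\end{lemma}

The Cauchy--Schwarz inequality alone gives $\Lambda(X,w)\leq\sqrt n$. Lemma~\ref{lem:cd} also has a direct meaning for GP regression. A stationary prior with spectral measure $w$ has the noise-free posterior kernel $\inner{e_x-Pe_x}{e_{x'}}_{L^2(w)}$. After $n$ equispaced observations, this kernel therefore has mass $O(\log n)$, uniformly over all stationary priors of unit variance.

\paragraph{Regular Fourier Features}
Let $\bK=\boldsymbol{\Phi}\boldsymbol{A}\boldsymbol{\Phi}^\dag$ be PSD, where $[\boldsymbol{\Phi}]_{jk}=\exp(\ii\omega_kx_j)$ and the spectral matrix $\boldsymbol{A}$ is Hermitian but possibly indefinite. Let $\boldsymbol{W}$ be diagonal with entries $\sum_l|A_{kl}|$. Then Eq.~\eqref{eq:formula} reads
\begin{align}
\boldsymbol{A}^+=\boldsymbol{\Pi}\boldsymbol{A}+\boldsymbol{A}\boldsymbol{\Pi}^\dag-\boldsymbol{A}+\boldsymbol{W}-\boldsymbol{\Pi}\boldsymbol{W},
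\qquad
\boldsymbol{\Pi}=\boldsymbol{W}\boldsymbol{\Phi}^\dag(\boldsymbol{\Phi}\boldsymbol{W}\boldsymbol{\Phi}^\dag)^{-1}\boldsymbol{\Phi},
\end{align}
with a pseudo-inverse if necessary. The matrix $\boldsymbol{A}^+$ is PSD, lives on the same frequency grid, and gives the same $\bK$. It can thus be factorized into features as in \citet{jawaid}.

\subsection{Cost on Grids}
The two lemmas give the upper bound below. The lower bounds, proved in Appendix~\ref{app:lower}, hold for all spectral measures, whether or not they lie on a frequency grid.

\begin{theorem}\label{thm:grid}
Let $1\leq q\leq n$.
\begin{enumerate}
\item[(i)] \emph{Upper bound.} Every gridded design with $n$ points and $q$ runs satisfies $\cost(X)\lesssim\sqrt q\log(2n/q)$.
\item[(ii)] \emph{Equispaced locations.} We have $\cost(\{0,\ldots,n-1\})\asymp\log(2n)$.
\item[(iii)] \emph{Sharpness with gaps.} Some gridded design with at most $n$ points and at most $q$ runs satisfies $\cost(X)\gtrsim\sqrt q\log(2n/q)$.
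\end{enumerate}
\end{theorem}

\subsection{Extension from an Interval}
The first inequality of Lemma~\ref{lem:cd} does not involve $n$, so we can let the grid spacing tend to zero. Appendix~\ref{app:interval} proves the following replacement for Krein's theorem.

\begin{theorem}\label{thm:interval}
The following hold on the interval $[0,1]$.
\begin{enumerate}
\item[(i)] \emph{A logarithmic moment suffices.} If $k_S$ is PSD on $[0,1]$ and the integral below is finite, then some PSD spectral measure $S^+$ represents $k_S$ on $[0,1]$, with
\begin{align*}
\|S^+\|\leq C\iint_{\R^2}\log(2+|\omega|+|\omega'|)\,|S|(\dd\omega,\dd\omega').
\end{align*}
\item[(ii)] \emph{No smaller order suffices.} Let $\psi\colon[0,\infty)\to[1,\infty)$ be nondecreasing, with $\psi(t)=o(\log t)$ as $t\to\infty$. There is a spectral measure $S$ with a continuous density $s$ such that
\begin{align*}
\iint_{\R^2}\psi(|\omega|+|\omega'|)\,|s(\omega,\omega')|\,\dd\omega\,\dd\omega'<\infty,
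\end{align*}
the kernel $k_S$ is real and PSD on $[0,1]$, and no harmonizable kernel agrees with $k_S$ on $[0,1]^2$.
\end{enumerate}
\end{theorem}

In particular, a covariance on an interval can be an absolutely convergent Fourier integral without being the restriction of any harmonizable covariance.

\subsection{Cost at Arbitrary Locations}
Locations drawn independently from a density are almost surely linearly independent over $\mathbb{Q}$. The cost for such designs is smaller than on a grid, but it is still unbounded. The proof is in Appendix~\ref{app:generic}.

\begin{theorem}\label{thm:generic}
Let $X$ be a design with $n\geq2$ points.
\begin{enumerate}
\item[(i)] \emph{Every design.} We have $\cost(X)\leq\sqrt n$.
\item[(ii)] \emph{Generic designs.} If $X$ is linearly independent over $\mathbb{Q}$, then $\cost(X)\asymp\sqrt{\log n}$. More precisely, every PSD matrix with largest diagonal entry $1$ has $\|\bK\|_X\asymp1$ and $\|\bK\|_X^+\lesssim\sqrt{\log n}$, and some real correlation matrix has $\|\bK\|_X^+\gtrsim\sqrt{\log n}$.
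\end{enumerate}
\end{theorem}

Theorem~\ref{thm:grid}(iii) with $q=n$ shows that the order in part (i) cannot be improved.

\paragraph{Assumptions and Limitations}
The inputs are one-dimensional, and we determine orders rather than constants. All lower bounds use real kernels. Conversely, a real kernel has a real extension of no larger mass, obtained by taking the real part.

The lower bounds are worst-case statements about mass. A large mass weakens the error bound of \citet{jawaid}, but we do not claim that it forces a large error. The obstruction in Theorem~\ref{thm:interval}(ii) sits at the boundary: if $k_S$ is PSD on a neighborhood of $[0,1]$, a smooth cutoff in each variable already gives a harmonizable extension.

\section{Examples}\label{sec:examples}
Two explicit kernels produce the lower bounds for grids and intervals. Both use the Rudin--Shapiro construction~\citep{rudin59,rider}. For $b\in\{2,3\}$, $M=b^p$ with $p\geq1$, and $0\leq j<M$ with base-$b$ digits $j_0,\ldots,j_{p-1}$, let
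\begin{align}\label{eq:gamma}
\gamma_j=j_0j_1+j_1j_2+\cdots+j_{p-2}j_{p-1}\bmod b.
\end{align}

\paragraph{Edge Kernel}
Take $b=2$, $N=M^2$, $n\geq3N$, and $X=\{0,\ldots,n-1\}$. Extend $\varepsilon_j=(-1)^{\gamma_j}$ to $\Z$ with period $M$, and set $\boldsymbol{E}=\mathrm{diag}(\varepsilon_0,\ldots,\varepsilon_{N-1})$. With blocks of sizes $N$, $n-2N$, and $N$, define
\begin{align}\label{eq:edge}
\bK_{\mathrm{edge}}=\begin{pmatrix}\boldsymbol{I}&0&\boldsymbol{E}\\0&0&0\\ \boldsymbol{E}&0&\boldsymbol{I}\end{pmatrix}.
\end{align}
This is the covariance of white noise, followed by silence, followed by a sign-modulated echo of the noise. An indefinite extension can continue the echo diagonal periodically beyond the window. A PSD extension must cut it off, because a silent location is uncorrelated with every location, observed or not. The cut costs a logarithm.

\paragraph{Gap Kernel}
Take $b=3$ and $M\geq27$. From each triple $\{3j,3j+1,3j+2\}$ with $0\leq j<M$, delete the point $3j+\gamma_j$. On the remaining $2M$ points, define
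\begin{align}\label{eq:gap}
\bK_{\mathrm{gap}}(x,x')=2\cdot\mathbf{1}[x=x']-\mathbf{1}\bigl[\lfloor x/3\rfloor=\lfloor x'/3\rfloor\bigr].
\end{align}
The two observed values in a triple are negatives of each other, and different triples are independent. Three variables cannot be pairwise perfectly anticorrelated, which is the basic obstruction in the marginal problem~\citep{vorobev}. A PSD extension must therefore follow the pattern of deleted points, and that pattern has a flat spectrum.

Appendix~\ref{app:lower} shows that
\begin{align}\label{eq:examples}
\|\bK_{\mathrm{edge}}\|_X\lesssim\sqrt M,\quad
\|\bK_{\mathrm{edge}}\|_X^+\gtrsim\sqrt M\log M,\qquad
\|\bK_{\mathrm{gap}}\|_X\leq9,\quad
\|\bK_{\mathrm{gap}}\|_X^+\geq\sqrt M/9.
\end{align}
Both matrices are singular, but the bounds survive, up to constants, a sufficiently small jitter. Indeed, for $X\subset\Z$ the norm $\|\cdot\|_X$ is continuous, and $\|\cdot\|_X^+$ is lower semicontinuous by weak-$*$ compactness of measures on the torus.

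\section{Conclusion}
For harmonizable kernels, a PSD spectrum is a stronger requirement than validity at the sample locations. On a regular grid the difference is at most a logarithmic factor in spectral mass, and a kriging formula attains this optimal order. Gaps can raise the factor to order $\sqrt n$, while generic locations lower it to order $\sqrt{\log n}$. On an interval, the requirement excludes some kernels altogether, but none with a finite logarithmic spectral moment.

Two questions remain open. We do not know whether $\cost(X)\gtrsim\sqrt{\log n}$ holds for every design on the line. We also do not know the sharp order on multidimensional grids, where the rank estimate behind Lemma~\ref{lem:cd} grows with the side length.

\clearpage
\appendix

\section{Upper Bounds on Grids}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:kriging}]
Since $S$ is Hermitian, the two marginals of $|S|$ coincide, and both are at most $w$. By the Cauchy--Schwarz inequality,
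\begin{align}\label{eq:domination}
|S[f,g]|\leq\|f\|_{L^2(w)}\|g\|_{L^2(w)}.
\end{align}
Thus $S[\cdot,\cdot]$ is a bounded form on $L^2(w)$. Put $Q=1-P$. Substituting $f=Pf+Qf$ into Eq.~\eqref{eq:formula} gives
\begin{align*}
S^+[f,f]=S[Pf,Pf]+\bigl(\|Qf\|_{L^2(w)}^2-S[Qf,Qf]\bigr).
\end{align*}
The first term is nonnegative because $k_S$ is PSD on $X$. The second is nonnegative by Eq.~\eqref{eq:domination}. For $x,x'\in X$ we have $Pe_x=e_x$ and $Pe_{x'}=e_{x'}$, so $S^+[e_x,e_{x'}]=S[e_x,e_{x'}]$.

It remains to check that $S^+$ is a measure of the stated mass. We have
\begin{align*}
S[Pf,g]=\iiint f(\eta)\,\overline{g(\omega')}\,P(\omega,\eta)\,w(\dd\eta)\,S(\dd\omega,\dd\omega').
\end{align*}
This form is given by a measure in $(\eta,\omega')$ of mass at most $\iint|P(\omega,\eta)|\,w(\dd\eta)\,w(\dd\omega)=\Lambda(X,w)$. The same bound holds for $S[f,Pg]$ and for $\inner{Pf}{g}$. The remaining forms, $S[f,g]$ and $\inner{f}{g}$, each have mass at most $w(\R)$.
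\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cd}]
Translating $X$ changes neither $|P|$ nor $D$. After rescaling, we may therefore assume $X\subset\Z$. All functions then depend only on $z=\exp(\ii\omega)$, and we replace $w$ by its image on the unit circle $\mathbb{T}$. We use three properties of projection kernels:
\begin{align}\label{eq:projection}
\int|P(z,z')|^2\,w(\dd z')=D(z),\qquad \int D\,\dd w\leq n,\qquad D(z)\,w(\{z\})\leq1.
\end{align}
The last follows by applying $\inner{Pf}{f}\leq\|f\|^2$ to the indicator of $\{z\}$.

\emph{Step 1: a commutator of low rank.}
Let $U$ be multiplication by $z$. Then $UPU^*$ is the projection associated with the design $X+1$. Each of $X$ and $X+1$ has $q$ points outside $X\cap(X+1)$. Hence both $P$ and $UPU^*$ differ from the projection associated with $X\cap(X+1)$ by an operator of rank at most $q$. It follows that $UP-PU$ has rank at most $2q$.

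\emph{Step 2: separated blocks.}
Let $I$ be an arc of length $|I|>0$ with midpoint $z_0$. Put $F(I)=\{z':\mathrm{dist}(z',I)>|I|\}$, where distance is measured along the circle. We claim that
\begin{align}\label{eq:far}
\iint_{I\times F(I)}|P|^2\,\dd w\,\dd w\leq3q.
\end{align}
Let $T\colon L^2(F(I),w)\to L^2(I,w)$ be the corresponding block of $P$, so that $\|T\|\leq1$. Let $A_1$ and $A_2$ be multiplication by $z-z_0$ on $I$ and on $F(I)$, respectively. A chord is at least $2/\pi$ times as long as its shorter arc. Therefore $\|A_1\|\leq|I|/2$ and $\|A_2^{-1}\|\leq\pi/(3|I|)$.

By Step~1, $A_1T-TA_2$ has rank at most $2q$. Consequently,
\begin{align*}
T-A_1^jTA_2^{-j}=\sum_{r=0}^{j-1}A_1^r\,(T-A_1TA_2^{-1})\,A_2^{-r}
\end{align*}
has rank at most $2qj$. The singular values of $T$ thus satisfy $\sigma_{2qj+1}\leq\|A_1^jTA_2^{-j}\|\leq(\pi/6)^j$ for $j\geq0$. Their squares sum to at most $2q/(1-\pi^2/36)\leq3q$, which is Eq.~\eqref{eq:far}.

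\emph{Step 3: a partition at each level.}
Put $\Omega_0=\mathbb{T}$ and $\Omega_l=\{D>q2^l\}$ for $l\geq1$. Let $a_l=w(\Omega_l)+2^{-l}$, which is decreasing in $l$.

Fix $l\geq1$. By Eq.~\eqref{eq:projection}, every atom of $w$ in $\Omega_l$ has mass less than $2^{-l}$. Go once around the circle, and end the current arc as soon as its intersection with $\Omega_l$ has mass at least $2^{-l}$. This partitions $\mathbb{T}$ into at most $2^la_l$ arcs of positive length, each with $w(I\cap\Omega_l)\leq2\cdot2^{-l}$.

Call two of these arcs \emph{close} if $\mathrm{dist}(I,J)\leq\min(|I|,|J|)$. In each direction, an arc is close to at most two other arcs that are at least as long as itself. Counting also the pairs $I=J$, there are at most $9\cdot2^la_l$ ordered close pairs. Let $G_l$ be the union of the sets $(I\cap\Omega_l)\times(J\cap\Omega_l)$ over these pairs, and put $G_0=\mathbb{T}^2$. Then
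\begin{align}\label{eq:near}
(w\otimes w)(G_l)\leq36\cdot2^{-l}a_l\qquad(l\geq0).
\end{align}

\emph{Step 4: summing the levels.}
By Eq.~\eqref{eq:near}, the intersection of all $G_l$ is null. Hence the sets $G_{l-1}\setminus G_l$ with $l\geq1$ cover $\mathbb{T}^2$ up to a null set. A pair in $G_{l-1}\setminus G_l$ is of one of two kinds.
\begin{itemize}
\item One of its coordinates lies in $\Omega_{l-1}\setminus\Omega_l$, where $D\leq q2^l$. By Eq.~\eqref{eq:projection}, these pairs contribute at most $2q2^la_{l-1}$ to the integral of $|P|^2$.
\item Both coordinates lie in $\Omega_l$, in arcs that are not close. The pair then lies in $I\times F(I)$ or $F(I)\times I$ for some arc $I$ of level $l$. By Eq.~\eqref{eq:far}, these pairs contribute at most $6q2^la_l$.
\end{itemize}
The Cauchy--Schwarz inequality now gives
\begin{align*}
\iint_{G_{l-1}\setminus G_l}|P|\,\dd w\,\dd w\leq\bigl(36\cdot2^{-(l-1)}a_{l-1}\bigr)^{1/2}\bigl(8q2^la_{l-1}\bigr)^{1/2}=24\sqrt q\,a_{l-1}.
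\end{align*}
Finally, $\sum_{l\geq0}a_l=3+\sum_{l\geq1}w(\Omega_l)\leq3+\int\log_2(1+D/q)\,\dd w$. This proves the first inequality. The second follows from Jensen's inequality and Eq.~\eqref{eq:projection}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}(i)]
Let $S$ be a Hermitian representation of $\bK\neq0$, and scale both so that $\|S\|=1$. Apply the two lemmas with $w$ equal to the marginal of $|S|$. Taking the infimum over $S$ gives $\cost(X)\leq2+72\sqrt q\,(3+\log_2(1+n/q))$.
\end{proof}

\section{Lower Bounds on Grids}\label{app:lower}

\paragraph{Certificates}
Let $\bK$ be PSD on a design $X\subset\Z$. A \emph{certificate} is a finitely supported array $B\colon X\times\Z\to\R$ such that $\sum_{x\in X}B(x,y)\bK(x,\cdot)=0$ for every $y\notin X$. Its \emph{value} and \emph{size} are
\begin{align*}
\mathrm{val}(B)=\sum_{x,y\in X}B(x,y)\bK(x,y),\qquad
\mathrm{size}(B)=\sup_{\omega,\omega'}\Bigl|\sum_{x\in X,\,y\in\Z}B(x,y)\exp(\ii(\omega x-\omega'y))\Bigr|.
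\end{align*}
Let $S$ be a PSD representation of $\bK$. For $y\notin X$, the function $f_y=\sum_xB(x,y)e_x$ has $S[f_y,f_y]=0$, so $S[f_y,e_y]=0$ by Eq.~\eqref{eq:null}. Thus $\mathrm{val}(B)=\sum_{x\in X,\,y\in\Z}B(x,y)k_S(x,y)$, whose modulus is at most $\mathrm{size}(B)\|S\|$. Therefore
\begin{align}\label{eq:certificate}
\|\bK\|_X^+\geq|\mathrm{val}(B)|/\mathrm{size}(B).
\end{align}

\paragraph{Three Standard Facts}
First, let $\zeta\neq1$ be a $b$th root of unity. The sequence~\eqref{eq:gamma} satisfies
\begin{align}\label{eq:flat}
\Bigl|\sum_{j<M}\zeta^{\gamma_j}\exp(\ii j\theta)\Bigr|\leq\sqrt{bM}\qquad(\theta\in\R).
\end{align}
Indeed, the sum equals $\mathbf{1}^\top\boldsymbol{D}_0\boldsymbol{F}\boldsymbol{D}_1\cdots\boldsymbol{F}\boldsymbol{D}_{p-1}\mathbf{1}$. Here the $\boldsymbol{D}_l$ are unitary diagonal matrices, and $\boldsymbol{F}=(\zeta^{rr'})_{0\leq r,r'<b}$ has norm $\sqrt b$.

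Second, suppose that $g(y)=\int\exp(\ii y\theta)\,\nu(\dd\theta)$ on $\Z$, and let $a\in\Z$. Then the kernel $g(y)\mathbf{1}[x-y=a]$ has a representation on $\Z$ of mass at most $\|\nu\|$. This follows by writing the indicator as the average of $\exp(\ii\eta(x-y-a))$ over $\eta\in[-\pi,\pi)$. We can take $\|\nu\|=1$ for the indicator of a residue class, and $\|\nu\|\lesssim\log(2N)$ for the indicator of $N$ consecutive integers. For an $M$-periodic sign sequence, Parseval's identity gives $\|\nu\|\leq\sqrt M$.

Third, fix a smooth $\varphi\colon\R\to[0,1]$ with compact support in $(0,1)$ and $\varphi=1$ on $[1/4,3/4]$. Write $\hat\varphi(\omega)=\int\varphi(x)\exp(-\ii\omega x)\,\dd x$. Poisson summation gives
\begin{align}\label{eq:poisson}
V_\theta(x)\coloneqq\sum_{j\in\Z}\exp(\ii j\theta)\,\varphi(x-j)=\sum_{r\in\Z}\hat\varphi(\theta+2\pi r)\exp(\ii(\theta+2\pi r)x).
\end{align}
The function $V_\theta$ is $2\pi$-periodic in $\theta$, and the numbers $d_r=\sup_{|\theta|\leq\pi}|\hat\varphi(\theta+2\pi r)|$ decay faster than any power of $|r|$.

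\begin{proof}[Proof of Eq.~\eqref{eq:examples}]
\emph{Edge kernel.} Put $a=n-N\geq2N$. On $\Z^2$, define
\begin{align}\label{eq:edge_extension}
\widetilde K(x,y)=\mathbf{1}[x=y]\,\mathbf{1}\bigl[y\in[0,N)\cup[a,n)\bigr]+\varepsilon_y\mathbf{1}[x-y=a]+\varepsilon_x\mathbf{1}[y-x=a].
\end{align}
This agrees with $\bK_{\mathrm{edge}}$ on $X^2$. By the second fact, it has a representation of mass at most $C\log(2N)+2\sqrt M\lesssim\sqrt M$.

For $0<|l|<M$ and $0\leq r<M$, let $\beta(lM+r)=\varepsilon_r/l$, and let $\beta=0$ elsewhere. Then $\beta$ is supported in $[-N,N)$. Put $B(a+y,y)=\beta(y)$ for $-N\leq y<N$, with all other entries zero. The rows $a+y$ lie in $X$. A column $y$ in this range lies outside $X$ only if $y<0$, and then row $a+y\in[N,a)$ of $\bK_{\mathrm{edge}}$ is zero. Hence $B$ is a certificate, with
\begin{align*}
\mathrm{val}(B)=M\sum_{l=1}^{M-1}\frac1l\geq M\log M.
\end{align*}
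The partial sums of $\sum_l\sin(l\theta)/l$ are uniformly bounded~\citep[Ch.~II]{zygmund}. Together with Eq.~\eqref{eq:flat}, this gives
\begin{align}\label{eq:beta}
\mathrm{size}(B)=\sup_\theta\Bigl|\sum_y\beta(y)\exp(\ii y\theta)\Bigr|
=\sup_\theta\Bigl|\sum_{r<M}\varepsilon_r\exp(\ii r\theta)\Bigr|\,\Bigl|2\sum_{l=1}^{M-1}\frac{\sin(lM\theta)}{l}\Bigr|\lesssim\sqrt M.
\end{align}
Now apply Eq.~\eqref{eq:certificate}.

\emph{Gap kernel.} On $\Z^2$, formula~\eqref{eq:gap} is a signed sum of the indicators of the nine sets $\{(3j+r,3j+r'):j\in\Z\}$ with $r,r'\in\{0,1,2\}$. Each has a representation of mass at most $1$, so $\|\bK_{\mathrm{gap}}\|_X\leq9$.

For $0\leq j<M$, put
\begin{align*}
B(3j+1,3j)=\mathbf{1}[\gamma_j=0]-\mathbf{1}[\gamma_j=2],\qquad
B(3j+2,3j)=\mathbf{1}[\gamma_j=0]-\mathbf{1}[\gamma_j=1],
\end{align*}
with all other entries zero. Rows at deleted points vanish. The column $3j$ lies outside $X$ exactly when $\gamma_j=0$, and then rows $3j+1$ and $3j+2$ of $\bK_{\mathrm{gap}}$ sum to zero. Hence $B$ is a certificate. Each $j$ with $\gamma_j\neq0$ contributes $1$ to its value.

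Write $\mathbf{1}[\gamma_j=r]=\frac13\sum_{t=0}^2\zeta^{t(\gamma_j-r)}$ with $\zeta=\exp(2\pi\ii/3)$. Equation~\eqref{eq:flat} shows that at most $M/3+\frac23\sqrt{3M}\leq5M/9$ indices have $\gamma_j=0$. Thus $\mathrm{val}(B)\geq4M/9$. In a difference of two such indicators, the term $t=0$ cancels and the other two terms have coefficients of modulus $1/\sqrt3$. Hence $\mathrm{size}(B)\leq4\sqrt M$, and Eq.~\eqref{eq:certificate} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}(ii) and (iii)]
~\\
\emph{(ii)} For $n<12$, use $\cost\geq1$. Otherwise, use the edge kernel with the largest power of two $M$ such that $3M^2\leq n$.

\emph{(iii)} If $q<54$, part (ii) suffices. Otherwise, let $M_1$ be the largest power of three with $2M_1\leq q$. Let $(X_1,\bK_1,B_1)$ be the corresponding gap example and its certificate. If $n/q<12$, this example suffices.

In the remaining case, let $M_2$ be the largest power of two with $3M_2^2\leq n/q$. Let $(X_2,\bK_2,B_2)$ be the edge example on $3N$ points, where $N=M_2^2$. Put $H=6N$ and $X=\{Hj+u:j\in X_1,\ u\in X_2\}$. This design has $2M_1\leq q$ runs and $6M_1N\leq n$ points. Define
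\begin{align*}
\bK(Hj+u,Hj'+u')&=\bK_1(j,j')\,\bK_2(u,u'),\\
B(Hj+u,Hj'+u')&=B_1(j,j')\,B_2(u,u').
\end{align*}
Here $u,u'\in[-N,3N)$, a range on which $(j,u)\mapsto Hj+u$ is injective, and $B$ is zero elsewhere. The matrix $\bK$ is a Kronecker product, so it is PSD. A column of $B$ lies outside $X$ exactly when $j'\notin X_1$ or $u'\notin X_2$. In either case one factor in the certificate condition vanishes, so $B$ is a certificate. Its value is the product of the two values, and its size is at most the product of the two sizes. Hence
\begin{align*}
\|\bK\|_X^+\gtrsim\sqrt{M_1}\,\sqrt{M_2}\log M_2.
\end{align*}

To bound $\|\bK\|_X$, put $F_{\theta,\eta}(x)=\exp(\ii\eta x)\,V_{\theta-H\eta}(x/H+1/4)$. For $0\leq u<3N$, we have $F_{\theta,\eta}(Hj+u)=\exp(\ii(\theta j+\eta u))$. If $S_1$ and $S_2$ represent $\bK_1$ and $\bK_2$, then
\begin{align*}
\iint\!\!\iint F_{\theta,\eta}(x)\,\overline{F_{\theta',\eta'}(x')}\,S_1(\dd\theta,\dd\theta')\,S_2(\dd\eta,\dd\eta')
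\end{align*}
agrees with $\bK$ on $X^2$. By Eq.~\eqref{eq:poisson}, it has a spectral measure of mass at most $(\sum_rd_r)^2\|S_1\|\|S_2\|$. Thus $\|\bK\|_X\lesssim\sqrt{M_2}$, and $\cost(X)\gtrsim\sqrt{M_1}\log M_2\asymp\sqrt q\log(2n/q)$.
\end{proof}

\section{Extension from an Interval}\label{app:interval}
Fix a real, smooth, compactly supported function $\chi$ with $\chi=1$ on $[0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
~\\
\emph{(i)} Taking the Hermitian part of $S$ does not increase the logarithmic moment, and the case $S=0$ is trivial. We may thus assume that $S$ is Hermitian with $\|S\|=1/2$. Define the probability measure
\begin{align*}
w(\dd\omega)=|S|(\dd\omega\times\R)+\frac{\dd\omega}{2\pi(1+\omega^2)}.
\end{align*}
Let $f$ be a finite linear combination of the $e_x$ with $x\in[0,1]$. Fourier inversion gives $f(\omega)=\frac1{2\pi}\int f(\eta)\,\hat\chi(\eta-\omega)\,\dd\eta$. By the Cauchy--Schwarz inequality,
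\begin{align*}
|f(\omega)|^2\leq C\|f\|_{L^2(w)}^2\int|\hat\chi(\eta-\omega)|^2(1+\eta^2)\,\dd\eta\leq C(1+\omega^2)\|f\|_{L^2(w)}^2.
\end{align*}
Taking $f=P(\cdot,\omega)$ shows that $D(\omega)\leq C(1+\omega^2)$ for every design in $[0,1]$.

Apply Lemmas~\ref{lem:kriging} and~\ref{lem:cd} to the nested grids $X_j=[0,1]\cap2^{-j}\Z$, each of which has one run. We obtain PSD measures $S_j^+$ with
\begin{align*}
\|S_j^+\|\leq C\int\log(2+|\omega|)\,\dd w\leq C\iint\log(2+|\omega|+|\omega'|)\,\dd|S|\eqqcolon L.
\end{align*}
The projections $P_j$ converge strongly to the projection $P_\infty$ onto the closed span of $\{e_x:x\in[0,1]\}$, because $x\mapsto e_x$ is continuous in $L^2(w)$. By Eq.~\eqref{eq:domination}, the kernels of the $S_j^+$ converge pointwise to the kernel $k^+$ given by Eq.~\eqref{eq:formula} with $P_\infty$ in place of $P$. This kernel is continuous, is PSD on $\R$, and equals $k_S$ on $[0,1]^2$.

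Let $S^+$ be a weak-$*$ limit of a subsequence of the $S_j^+$, so that $\|S^+\|\leq L$. By dominated convergence, $k_{S^+}$ and $k^+$ have the same integral against every Schwartz function. Both are continuous, so they are equal. In particular, $S^+$ is PSD.

\emph{(ii)} For each $M\in\{2,4,8,\ldots\}$, take $N=M^2$, $n=3N$, and $\widetilde K$ from Eq.~\eqref{eq:edge_extension}. Define
\begin{align*}
k_M(x,x')=M^{-1/2}\sum_{u,u'\in\Z}\widetilde K(u,u')\,\varphi(nx-u)\,\varphi(nx'-u').
\end{align*}
On $[0,1]^2$, only indices $0\leq u,u'<n$ contribute. Hence $k_M$ is real and PSD on $[0,1]$, and $k_M(x,x)=0$ for $x\in[1/3,2/3]$.

The kernel $M^{-1/2}\widetilde K$ has a representation on $\Z$ of mass at most $C$, which we may place on $[-\pi,\pi)^2$. Integrating $V_\theta(nx)\overline{V_{\theta'}(nx')}$ against it gives $k_M$. By Eq.~\eqref{eq:poisson}, $k_M$ has a spectral measure $S_M$ with
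\begin{align*}
\iint\psi(2|\omega|+2|\omega'|)\,\dd|S_M|\leq c_M\coloneqq C\sum_{r,r'\in\Z}d_rd_{r'}\,\psi\bigl(4\pi n(1+|r|+|r'|)\bigr).
\end{align*}
Since $\psi(t)=o(\log t)$ and the $d_r$ decay rapidly, dominated convergence gives $c_M=o(\log M)$.

Let $\mathcal{B}$ be the Banach space of real sequences $\lambda=(\lambda_M)$ with norm $\sum_Mc_M|\lambda_M|$, and write $k_\lambda=\sum_M\lambda_Mk_M$. Since $\psi\geq1$, point evaluations of $k_\lambda$ are continuous on $\mathcal{B}$. With $t_y=(y+1/2)/n$ and the sequence $\beta$ of the edge certificate for $M$, define the continuous functionals
\begin{align*}
\ell_M(\lambda)=M^{-1/2}\sum_{y=0}^{N-1}\beta(y)\,k_\lambda(2/3+t_y,\,t_y).
\end{align*}
At the $M$th coordinate vector, $\ell_M$ equals $\mathrm{val}(B)/M\geq\log M$. Thus $\|\ell_M\|\geq(\log M)/c_M\to\infty$. By the Banach--Steinhaus theorem, $\sup_M|\ell_M(\lambda)|=\infty$ for some $\lambda\in\mathcal{B}$. The same then holds for the positive or the negative part of $\lambda$, so we may assume $\lambda\geq0$. The kernel $k_\lambda$ is then PSD on $[0,1]$.

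Suppose that a PSD measure $S^+$ represents $k_\lambda$ on $[0,1]$. By Eq.~\eqref{eq:null}, $k_{S^+}(x,\cdot)=0$ on $\R$ for every $x\in[1/3,2/3]$. We may therefore replace $k_\lambda$ by $k_{S^+}$ in $\ell_M(\lambda)$ and extend the sum to $-N\leq y<N$, since the added terms vanish. Equation~\eqref{eq:beta} then gives $|\ell_M(\lambda)|\leq C\|S^+\|$ for all $M$, a contradiction.

Finally, multiply $k_\lambda$ by $\chi(x)\chi(x')$, which changes nothing on $[0,1]^2$. This convolves $\sum_M\lambda_MS_M$ with a Schwartz function, so the new spectral measure has a continuous density. Its $\psi$-moment is finite because $\psi(t+t')\leq\psi(2t)+\psi(2t')$.
\end{proof}

\section{Arbitrary and Generic Designs}\label{app:generic}
We use Grothendieck's inequality in the following form~\citep{pisier}. There is an absolute constant $K_{\mathrm G}$ such that every PSD matrix with diagonal entries at most $1$ equals $K_{\mathrm G}$ times a convex combination of matrices $\boldsymbol{u}\boldsymbol{v}^\dag$, where $\boldsymbol{u},\boldsymbol{v}\in\mathbb{C}^n$ and $\|\boldsymbol{u}\|_\infty,\|\boldsymbol{v}\|_\infty\leq1$.

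\begin{proof}[Proof of Theorem~\ref{thm:generic}]
~\\
\emph{(i)} Let $S$ be a Hermitian representation of $\bK$, and let $w$ be the marginal of $|S|$. The form $S[Pf,Pg]$ is PSD and represents $\bK$. Its density with respect to $w\otimes w$ is $\sum_{j,l}S[\phi_j,\phi_l]\,\overline{\phi_j(\omega)}\,\phi_l(\omega')$. The matrix $(S[\phi_j,\phi_l])$ has order at most $n$, and it has operator norm at most $1$ by Eq.~\eqref{eq:domination}. The density therefore has $L^2$ norm at most $\sqrt n$, and hence $L^1$ norm at most $\sqrt n\,w(\R)=\sqrt n\,\|S\|$.

\emph{(ii)} Write $X=\{x_1,\ldots,x_n\}$. By Kronecker's theorem, the vectors $(\exp(\ii\omega x_j))_j$ with $\omega\in\R$ are dense in $\mathbb{T}^n$. So there is a finite set $\Omega$ of frequencies such that the convex hull of the corresponding vectors contains all $\boldsymbol{u}$ with $\|\boldsymbol{u}\|_\infty\leq1/2$. Every $\boldsymbol{u}$ with $\|\boldsymbol{u}\|_\infty\leq1$ can thus be written as
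\begin{align}\label{eq:kronecker}
u_j=\sum_{\omega\in\Omega}\lambda_\omega(\boldsymbol{u})\exp(\ii\omega x_j),\qquad\lambda_\omega(\boldsymbol{u})\geq0,\qquad\sum_{\omega\in\Omega}\lambda_\omega(\boldsymbol{u})=2.
\end{align}
Choosing the coefficients of least Euclidean norm makes them Borel functions of $\boldsymbol{u}$. Let $\bK$ be PSD with largest diagonal entry $1$. Then $\|\bK\|_X\geq1$, and Grothendieck's inequality with Eq.~\eqref{eq:kronecker} gives $\|\bK\|_X\leq4K_{\mathrm G}$.

\emph{Upper bound for rank at most $r$.}
Write $K_{jl}=\inner{\boldsymbol{v}_j}{\boldsymbol{v}_l}$ with $\boldsymbol{v}_j\in\mathbb{C}^r$. Let $G,G'$ be independent standard complex Gaussian vectors in $\mathbb{C}^r$. Put $u_j(G)=\|\boldsymbol{v}_j\|\,\mathrm{sgn}\inner{\boldsymbol{v}_j}{G}$, where $\mathrm{sgn}\,z=z/|z|$ and $\mathrm{sgn}\,0=0$. Unitary invariance gives $\E[u_j(G)G]=\frac{\sqrt\pi}2\boldsymbol{v}_j$. Hence
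\begin{align*}
\boldsymbol{v}_j=\sum_{\omega\in\Omega}\exp(\ii\omega x_j)\,\Gamma_\omega,\qquad\Gamma_\omega=\frac2{\sqrt\pi}\,\E\bigl[\lambda_\omega(\boldsymbol{u}(G))\,G\bigr].
\end{align*}
The measure with weights $\inner{\Gamma_\omega}{\Gamma_{\omega'}}$ on $\Omega^2$ is PSD and represents $\bK$. Its mass is at most $\frac{16}\pi\E|\inner{G}{G'}|\leq6\sqrt r$. By scaling, every PSD matrix of rank at most $r$ satisfies $\|\bK\|_X^+\leq6\sqrt r\max_jK_{jj}$.

\emph{Upper bound for arbitrary rank.}
Let $r=\lceil\log n\rceil$. Let $\widehat{\bK}=\frac1r\sum_{l=1}^rZ_lZ_l^\dag$, where the $Z_l$ are independent circular complex Gaussian vectors with covariance $\bK$. Then $\E\widehat{\bK}=\bK$ and $\E\exp(r\widehat K_{jj}/2)\leq2^r$. Jensen's inequality gives
\begin{align*}
\E\max_j\widehat K_{jj}\leq\frac2r\log(n2^r)\leq4.
\end{align*}
The pair $(\widehat{\bK},\,6\sqrt r\max_j\widehat K_{jj})$ lies in the epigraph of $\|\cdot\|_X^+$. This epigraph is a convex subset of a finite-dimensional space, so it also contains the mean of the pair. Thus $\|\bK\|_X^+\leq24\sqrt r$.

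\emph{Lower bound.}
For $n<6$ any correlation matrix suffices. Otherwise, let $r\asymp\log n$ be the largest integer with $5^r+r\leq n$. The unit sphere of $\R^r$ has a $1/2$-net with at most $5^r$ points. Choose unit vectors $\boldsymbol{v}_1,\ldots,\boldsymbol{v}_n\in\R^r$ that start with the standard basis and include such a net. Let $\bK$ be their Gram matrix.

Let $S$ be a PSD representation of $\bK$, and let $w$ be the marginal of $|S|$. The measure $A\mapsto S[e_{x_j},\mathbf{1}_A]$ has a density $h_j$ with respect to $w$, and $|h_j|\leq1$. The function $f=e_{x_j}-\sum_{l\leq r}v_{jl}e_{x_l}$ satisfies $S[f,f]=0$. By Eq.~\eqref{eq:null}, $h_j=\sum_{l\leq r}v_{jl}h_l$ almost everywhere.

Thus the real and imaginary parts of $\boldsymbol{h}=(h_1,\ldots,h_r)$ have inner product at most $1$ with every point of the net. Each part therefore has Euclidean norm at most $2$, so $\|\boldsymbol{h}\|_2\leq3$ almost everywhere. It follows that
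\begin{align*}
r=\sum_{l\leq r}K_{ll}=\sum_{l\leq r}\int h_l\,\overline{e_{x_l}}\,\dd w\leq\int\sqrt r\,\|\boldsymbol{h}\|_2\,\dd w\leq3\sqrt r\,\|S\|.
\end{align*}
Hence $\|\bK\|_X^+\geq\sqrt r/3$.
\end{proof}

\end{document}
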